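\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Separable scalar parameters and complete likelihood factorizations for finite log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter is separable if it has a variation independent complement such that the likelihood is the product of a function of each. We determine all separable scalar parameters, and all factorizations of the likelihood into scalar factors, for multinomial log-linear models with an integer design matrix and arbitrary offsets. Up to a monotone transformation, a separable scalar parameter is a root of an equation $\sum_j\rho_j/(t-a_j)=0$, and it forces an explicit form on the generating function. A complete factorization exists exactly when the model splits, through cuts, into conditional families of two kinds: one-dimensional families, and families generated by products of linear forms with Cauchy coefficients. The second kind includes families without any proper cut. For the models so obtained we give a determinant formula for the normalizing constant of the conjugate prior, and we discuss reference priors. A hierarchical model factorizes completely, even locally, if and only if it is decomposable.

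\vspace{.4cm}
\noindent\textit{Some key words}: Conditional reducibility; Contingency table; Cut; Elliptic coordinates; Likelihood independence; Natural exponential family; Reference prior.
\end{abstract}

\section{Introduction}

Log-linear models usually have many parameters, and their analysis is simplest when the likelihood is a product of factors depending on variation independent parameters. Each factor can then be maximized separately, independent priors give independent posteriors, and nuisance parameters are eliminated exactly. The property is called likelihood independence by Barndorff-Nielsen (1978); see also Basu (1977). It is much stronger than orthogonality, which for a scalar parameter can always be arranged locally (Cox and Reid, 1987).

The standard source of such factorizations is a cut. Cuts in natural exponential families (NEFs) are characterized by Barndorff-Nielsen and Koudou (1995). Iterating them gives the conditionally reducible families of Consonni and Veronese (2001). For graphical models, the sets of variables that give cuts are identified by Asmussen and Edwards (1983) and Frydenberg (1990). Consonni and Massam (2007) use these ideas to construct several parametrizations of a decomposable model, and obtain their reference priors from the resulting factorization of the likelihood.

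All these works start from a statistic and derive a factorization. We study the converse problem of finding the factorizations that exist, whatever their origin. Our setting is that of NEFs with finite support in $\Z^d$, and we solve the problem in two cases. The first is that of one scalar parameter and a nuisance parameter of any dimension (Theorem \ref{th:scalar}). The second is that of a complete factorization into $d$ scalar factors (Theorem \ref{th:complete}). It is enough that the factorization hold on some open set. Cuts turn out not to be the whole answer. There is exactly one further mechanism, and through it the likelihood of the two-sample biased sampling model of Vardi (1982) factorizes completely. We do not classify factorizations into two parameters which both have dimension at least two.

The coordinates behind this mechanism are classical in other subjects. For the saturated model they are Jacobi's elliptic coordinates on the sphere, the building blocks in the classification of separable coordinates by Kalnins and Miller (1986). They also occur in Anderson (1991) and in the orthotoric geometry of Apostolov et al.\ (2006). Geometrically, Theorem \ref{th:scalar} describes when a certain hypersurface is the sum of a curve and another variety. The analogous question for theta divisors was settled by Schreieder (2016), whose results we do not use. Our problem differs from that of finding the models with a rational maximum likelihood estimator (MLE), studied by Geiger et al.\ (2006) and Duarte et al.\ (2021). For instance, every one-dimensional family factorizes trivially, whatever the degree of its likelihood equation.

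In \S\ref{sec:sep} we prove the two classification theorems. In \S\ref{sec:priors} we derive their consequences for conjugate and reference priors. In \S\ref{sec:tables} we specialize to contingency tables. The last section contains some points for discussion, and the proof of one lemma is given in the Appendix.

\section{Separating parametrizations}\label{sec:sep}

\subsection{Preliminaries}

Let $\I\subset\Z^d$ be a finite set not contained in a hyperplane, and let $w_i>0$, $i\in\I$. We consider a statistic $T$ with law
\begin{equation}\label{nef}
p(i\,|\,x)=\frac{w_ix^i}{F(x)},\qquad F(x)=\sum_{i\in\I}w_ix^i,\qquad x=e^\theta\in\R_+^d .
\end{equation}
Here $\R_+=(0,\infty)$, $x^i=\prod_r x_r^{i_r}$, and vectors are multiplied componentwise. By sufficiency, every multinomial log-linear model with an integer design matrix reduces to (\ref{nef}). We call $F$ the generating polynomial. The mean $\mu=\nabla_\theta\log F$ is a diffeomorphism onto an open set.

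By a \emph{change of coordinates} we mean an invertible affine transformation of $T$ with rational coefficients, with the induced transformation of $\theta$, possibly followed by a translation of $\theta$. It does not alter the model.

Suppose that, after a real linear transformation, $T=(s,T')$ and $x=(\xi,x')$, and write
\begin{equation}\label{slices}
F(\xi,x')=\sum_s\xi^sF_s(x').
\end{equation}
The conditional law of $T'$ given $s$ is generated by $F_s$. The statistic $s$ is a \emph{cut} if its marginal laws form an NEF, that is, if
\begin{equation}\label{cut}
\log F_s(x')-\log F_s(x'_0)\ \text{ is an affine function of $s$ for all } x',x_0' .
\end{equation}
The canonical parameter of the marginal family is then variation independent of $x'$. The cut is proper if neither $s$ nor $T'$ is absent.

\begin{definition}
Let $\phi=(\phi_1,\ldots,\phi_k)$ be a $C^1$ diffeomorphism of a non-empty open set $O\subseteq\R_+^d$ onto a product of connected open sets. We call $\phi$ a \emph{separation} if $p(i\,|\,x)=\prod_lL_l(i,\phi_l)$ on $O$ for all $i\in\I$. It is \emph{complete} if every $\phi_l$ is scalar. A scalar parameter $\psi$ is \emph{separable} if it belongs to a separation $(\psi,\lambda)$. Two scalar parameters are \emph{equivalent} if they differ by a diffeomorphism of intervals.
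\end{definition}

Both $\theta$ and $\log F$ are linear combinations of the functions $\log\{p(i\,|\,x)/w_i\}$. Hence, given a base point $x_0\in O$, a separation satisfies
\begin{equation}\label{prod}
x=x_0\prod_l\alpha_l(\phi_l),\qquad F(x)=F(x_0)\prod_lf_l(\phi_l),
\end{equation}
where $\alpha_l=1$ and $f_l=1$ at the base point.

We shall use some facts on complex Laurent polynomials. They factor uniquely up to monomials, and Newton polytopes add under multiplication. We write $V(G)$ for the zero set of $G$ in the torus $(\C^*)^d$. The initial form $G_\omega$ is the sum of the terms of $G$ whose exponents $i$ minimize $\ip{\omega}{i}$. Initial forms are multiplicative, which gives the following property.
\begin{itemize}
\item[(P)] If $g$ divides a Laurent polynomial with positive coefficients, then neither $g$ nor any initial form of $g$ vanishes at a point of $\R_+^d$.
\end{itemize}
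We also need a lemma of Rosenlicht (1961): a regular function without zeros on a product of two irreducible complex varieties is the product of a function on each of them.

\subsection{The saturated case}

Fix real \emph{nodes} $a_0<\cdots<a_m$ and put $A(u)=\prod_{j=0}^m(u-a_j)$. For $\rho\in\R_+^{m+1}$, the function $\sum_j\rho_j/(u-a_j)$ decreases from $+\infty$ to $-\infty$ on each interval $(a_{k-1},a_k)$. Its zero there is denoted by $t_k$, and we call $t_1,\ldots,t_m$ the \emph{roots} of $\rho$. A \emph{pole} is a point $\tau$ of $\C\cup\{\infty\}$ outside $[a_0,a_m]$. To each pole we attach the linear form
\begin{equation}\label{g}
g_\tau(\rho)=\sum_{j=0}^m\frac{\tau-a_0}{\tau-a_j}\,\rho_j,\qquad g_\infty(\rho)=\sum_{j=0}^m\rho_j .
\end{equation}
Its coefficients are proportional to a row of a Cauchy matrix, and are positive when $\tau$ is real.

\begin{lemma}\label{lem:roots}
The roots define an analytic diffeomorphism of the open simplex onto $\prod_k(a_{k-1},a_k)$. If $h_j$ and $N_\tau$ are finitely many real numbers with $\sum_jh_j=\sum_\tau N_\tau$, then
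\begin{equation}\label{L}
\frac{\prod_j\rho_j^{h_j}}{\prod_\tau|g_\tau(\rho)|^{N_\tau}}=\kappa\prod_{k=1}^mL(t_k),\qquad
L(t)=\frac{\prod_{j=0}^m|t-a_j|^{h_j}}{\prod_{\tau\ne\infty}|t-\tau|^{N_\tau}},
\end{equation}
where $\kappa=\prod_j|A'(a_j)|^{-h_j}\prod_{\tau\neq\infty}\prod_{k=1}^m|\tau-a_k|^{N_\tau}$.
\end{lemma}

\begin{proof}
By homogeneity we may take $\sum_j\rho_j=1$. With $D(u)=\prod_k(u-t_k)$ we then have
\begin{equation}\label{pf}
\sum_j\frac{\rho_j}{u-a_j}=\frac{D(u)}{A(u)} .
\end{equation}
Taking residues gives $\rho_j=D(a_j)/A'(a_j)$. For any $t_k\in(a_{k-1},a_k)$ these numbers are positive and sum to one, so this is the inverse map. Putting $u=\tau$ gives $g_\tau(\rho)=\prod_k(\tau-t_k)/(\tau-a_k)$, and (\ref{L}) follows.
\end{proof}

With the single pole $\infty$, the lemma says that the roots separate the saturated multinomial model completely. They do so for several poles at once, and this gives models that cannot be treated by cuts.

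\begin{example}\label{ex:nocut}
Let $m\geq2$ and $1=b_0<b_1<\cdots<b_m$. Draw one of the categories $0,\ldots,m$ with probabilities proportional to $z_j$, where $z_0=1$. Independently, draw another with probabilities proportional to $b_jz_j$. This is a finite version of the model of Vardi (1982). The pooled counts have generating polynomial
$$F=\Big(\sum_jz_j\Big)\Big(\sum_jb_jz_j\Big)=g_\infty(z)\,g_0(z),\qquad a_j=-1/b_j .$$
By Lemma \ref{lem:roots} the roots give a complete separation.

The family has no proper cut. Indeed, let $s$ be a non-constant cut, to which a draw in category $j$ contributes $s_j$. Let $F^{e}$ be the sum of the terms of $F$ with $s=e$. Take an edge $[e,e'']$ of the convex hull of the $s_j$, and let $e'\ne e$ be the value $s_j$ on this edge that is nearest to $e$. Put $Y=\sum_{s_j=e}z_j$ and $W=\sum_{s_j=e}b_jz_j$, and define $Y',W',Y'',W''$ likewise. Write $e+e'=(1-\epsilon)2e+\epsilon\,2e''$. Condition (\ref{cut}) gives the homogeneous identity
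$$YW'+Y'W=F^{e+e'}=\text{const}\cdot(YW)^{1-\epsilon}(Y''W'')^{\epsilon}.$$
Comparing degrees in the variables of $Y$ gives $\epsilon=1/2$. Squaring then shows that $YW$ is a square, so $W\propto Y$, and $Y$ has a single term. Thus $F^{2e}$ is a monomial for every vertex $e$. By (\ref{cut}), every $F^e$ is a monomial whose exponent is affine in $e$. Hence $T$ is an affine function of $s$, and the cut is not proper.
\end{example}

\subsection{The case of one scalar parameter}

\begin{theorem}\label{th:scalar}
a) Let $\psi$ be a separable scalar parameter of (\ref{nef}). There is a change of coordinates $T=(s,h,v)$, $x=(\xi,z,y)$, with $z=(z_1,\ldots,z_m)$, $m\ge1$, and with $\xi$ or $y$ possibly absent, such that
\begin{equation}\label{normal}
F=\sum_s\xi^sR_s(y)\prod_\tau g_\tau(\rho)^{N_\tau(s)},\qquad
\rho=\big(q_0(y),z_1q_1(y),\ldots,z_mq_m(y)\big).
\end{equation}
Here $R_s$ and $q_j$ are real Laurent polynomials, positive for positive $y$, and $\tau$ runs over finitely many poles for some nodes $a_0<\cdots<a_m$. The $N_\tau=N_{\bar\tau}$ are affine functions with non-negative integer values at the points $s$ that occur.

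The parameter $\psi$ is equivalent to a root $t_k$ of $\rho$. Its factor in the likelihood is proportional to $L(t_k)$, given by (\ref{L}) with $N_\tau=N_\tau(s)$ and $h_0=\sum_\tau N_\tau(s)-\sum_{j\ge1}h_j$.

b) Conversely, if $F$ has the form (\ref{normal}), there is a separation $(t_1,\ldots,t_m,\lambda)$ of the whole parameter space.
\end{theorem}

When the poles are real and $R_s$ and $q_j$ have positive coefficients, (\ref{normal}) describes an experiment in three stages. The first stage is a draw from the family generated by $\sum_s\xi^sR_s(y)$. The second consists of $N_\tau(s)$ draws from the categories $0,\ldots,m$ for each $\tau$, with probabilities proportional to the terms of $g_\tau(\rho)$. In the third, each draw in category $j$ is followed by a draw from the family generated by $q_j$.

The proof rests on two lemmas. For a separation $(\psi,\lambda)$ we write (\ref{prod}) as
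\begin{equation}\label{two}
x=\alpha(\psi)\beta(\lambda),\qquad F(\alpha(\psi)\beta(\lambda))=f(\psi)F(\beta(\lambda)),
\end{equation}
with $\alpha=1$ at the base point. The maps $\alpha$ and $\beta$ are immersions.

\begin{lemma}\label{lem:alg}
The images of $\alpha$ and $\beta$ are connected real analytic manifolds. Their Zariski closures in $(\C^*)^d$ are an irreducible curve $C$ and an irreducible hypersurface $Z$.
\end{lemma}

\begin{proof}
For fixed $\lambda$ and $\lambda_0$, the rational function $c\mapsto F(c\beta(\lambda))/F(c\beta(\lambda_0))$ is constant on the image of $\alpha$. At $c=\alpha(\psi)$ its logarithmic gradient is $\mu(\psi,\lambda)-\mu(\psi,\lambda_0)$. Since $\mu$ is a diffeomorphism, $d-1$ of these gradients are linearly independent. So near each of its points the image of $\alpha$ lies in a smooth real algebraic curve, and is open in it. In the same way, one function $F(\alpha(\psi)\,\cdot)/F(\cdot)$ with $\alpha(\psi)\neq1$ shows that the image of $\beta$ is locally open in a smooth real algebraic hypersurface. Finally, the Zariski closure of a connected analytic manifold is irreducible, and equals that of any non-empty open part.
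\end{proof}

In particular, an analytic function of $x$ which depends only on $\psi$ in some open part of $O$ does so throughout $O$. We may therefore shrink $O$ whenever it is convenient.

Say that a Laurent polynomial $G$ \emph{splits} along $(C,Z)$ if it does not vanish identically on $Z$ and
$$G(c\zeta)=\chi_G(c)\,G(\zeta),\qquad c\in C,\ \zeta\in Z,$$
for some regular function $\chi_G$ on $C$. By (\ref{two}), $F$ splits. If $G$ splits, so does every factor $g$ of $G$. To see this, apply Rosenlicht's lemma to $g(c\zeta)$ on the product of the sets $\{\chi_G\ne0\}\subseteq C$ and $\{G\neq0\}\subseteq Z$, and recall that $1\in C$ and $\chi_G(1)=1$. The \emph{stabilizer} of $Z$ is the algebraic group $\{c\in(\C^*)^d:cZ=Z\}$.

\begin{lemma}\label{lem:key}
Suppose that $Z$ has finite stabilizer. Let $g=\sum_{i\in\Q}g_ix^i$, with all $g_i\ne0$, be irreducible and split along $(C,Z)$. Then one of the following holds.
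\begin{itemize}
\item[(i)] The polynomial $g$ is \emph{passive}: $c^i=\chi_g(c)$ for all $c\in C$ and $i\in\Q$.
\item[(ii)] The polynomial $g$ is \emph{active}: there are $c_*\in C$ and a non-constant rational function $\sigma$ on $C$ such that
\begin{equation}\label{line}
V(g)=c_*Z,\qquad \frac{c^i}{\chi_g(c)}=1+\sigma(c)\,c_*^i\quad(i\in\Q).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Put $e_i(c)=c^i/\chi_g(c)$. Then $e_i(1)=1$ and
\begin{equation}\label{bil}
\sum_ig_i\,e_i(c)\,\zeta^i=g(\zeta),\qquad\zeta\in Z .
\end{equation}
If every $e_i$ is constant, (i) holds. Otherwise some $e_i$ is infinite at a point of the smooth projective model of $C$. In a local parameter $\epsilon$ at that point, $c=c_*\epsilon^\omega\{1+O(\epsilon)\}$ with $\omega\in\Z^d$ and $c_*\in(\C^*)^d$.

The most singular term of (\ref{bil}) gives $g_\omega(c_*\zeta)=0$ on $Z$. Thus $c_*Z$ is a component of $V(g_\omega)$. The connected group $\{\epsilon^\omega:\epsilon\in\C^*\}$ preserves $V(g_\omega)$, and hence each of its components. The stabilizer of $Z$ is finite, so $\omega=0$. Therefore $c_*\in C$, and $V(g)=c_*Z$ because $g$ is irreducible.

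By (\ref{bil}), the polynomial $\sum_ig_i\{e_i(c)-1\}\zeta^i$ vanishes on $Z$, so it is divisible by $g(c_*\zeta)$. Its Newton polytope lies in that of $g$. The quotient is therefore a constant $\sigma(c)$, and this is (\ref{line}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:scalar}]
a) \emph{Step 1: removing the stabilizer.} The identity component of the stabilizer of $Z$ is a subtorus. After a transformation in $GL_d(\Z)$ we may write $x=(\xi,x')$, where this subtorus is $\{x'=1\}$. Then $Z$ is the product of the subtorus and an irreducible hypersurface $Z'$ with finite stabilizer. Let $C'$ be the closure of the projection of $C$ on the coordinates $x'$. It is a curve, since $CZ$ is Zariski dense. Write $c=(c_\xi,c')$ and compare coefficients of $\xi^s$ in the splitting identity for $F$. In the notation (\ref{slices}) we obtain
\begin{equation}\label{coef}
c_\xi^s\,F_s(c'\zeta')=\chi_F(c)\,F_s(\zeta'),\qquad c\in C,\ \zeta'\in Z'.
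\end{equation}
So every $F_s$ splits along $(C',Z')$, and Lemma \ref{lem:key} applies to its irreducible factors. At least one factor of some $F_s$ is active. Otherwise (\ref{coef}) would give $c^i=\chi_F(c)$ for all $i\in\I$, and $\I$ would lie in a hyperplane.

\emph{Step 2: the classes.} Let $q$ be an irreducible equation of $Z'$, with support $\Q$. We take $q$ real, as we may since the real points of $Z'$ are Zariski dense. The set $\Q$ lies in no hyperplane, because $Z'$ has finite stabilizer. Up to a monomial, each active factor is $q(x'/c_*)$ with $c_*\in C'$.

By (\ref{line}), the points $(c'^{\,i})_{i\in\Q}$, $c'\in C'$, lie on a line of projective space. They include $(1,\ldots,1)$ and infinitely many other real points. So there are pairwise non-proportional real linear forms $\ell_0,\ldots,\ell_m$ on $\C^2$, with $m\ge1$, and a partition of $\Q$ into non-empty classes $\Q_0,\ldots,\Q_m$, such that
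\begin{equation}\label{classes}
c'^{\,i}\propto \ell_j(t)/\ell_j(t^0),\qquad i\in\Q_j .
\end{equation}
Here $t$ is the point of the line corresponding to $c'$, and $t^0$ corresponds to $c'=1$.

For positive $c'$ the logarithm of the left side of (\ref{classes}) is linear in $i$. The functions $\log|\ell_j/\ell_0|$, $j\geq1$, are linearly independent modulo constants. Hence the indicator of each class is an affine function on $\Q$. Moreover, the vectors $\log c'$ arising from $\alpha$ span the same space as the linear parts of these affine functions.

Let $Q_j$ be the sum of the terms of $q$ in class $j$, and put
$$G_\tau=\sum_jQ_j/\ell_j(\tau).$$
Every active factor is a monomial times some $G_\tau$, with all $\ell_j(\tau)\neq0$. Each level set of $\psi$ lies in $\{G_{t(\psi)}=0\}$, where $t(\psi)$ is a real point depending continuously on $\psi$.

\emph{Step 3: signs.} Fix an active $G_\tau$. The class indicators are affine, which has two consequences. Every partial sum of $G_\tau$ over a set of classes is an initial form. Also, by moving $x'$ in the positive orthant we can multiply the $Q_j$ by arbitrary positive numbers, up to a common factor.

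By (P), each $Q_j$ has constant sign on the positive orthant. Changing the signs of $Q_j$ and $\ell_j$ together, we assume $Q_j>0$. By (P) again, $\sum_jr_j/\ell_j(\tau)\ne0$ for every non-zero $r\ge0$. Taking $r_j=\nu_j|\ell_j(\tau)|^2$ shows that $\sum_j\nu_j\ell_j\ne0$ for every non-zero $\nu\geq0$. By the separating hyperplane theorem, all the $\ell_j$ are positive at some point of $\R^2$.

Choose a real coordinate $t$ on the line with this point at infinity. Then $\ell_j=b_j(t-a_j)$ with $b_j>0$. Number the classes so that $a_0<\cdots<a_m$, and put $\rho_j=Q_j/b_j$. Now each active factor is a monomial times some $g_\tau(\rho)$, and $\tau\notin[a_0,a_m]$ by (P). The number $t(\psi)$ is a root of $\rho$, and by continuity it is always the same root $t_k$.

\emph{Step 4: exponents.} Multiply $q$ by a monomial so that $0\in\Q_0$. The indicators of $\Q_1,\ldots,\Q_m$ are then independent rational linear functions of $T'$. Take them as the coordinates $h$, and complete them by rational coordinates $v$, scaled so that all exponents of $y$ are integers. Then $\rho$ has the form stated in (\ref{normal}).

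By Step 2, the curve $C'$ moves $z$ and fixes $y$, and each passive factor is a monomial times a polynomial in $y$. Hence
$$F_s=z^{\eta(s)}R_s(y)\prod_\tau g_\tau(\rho)^{N_\tau(s)}$$
with rational vectors $\eta(s)$. Since $F_s$ is real, $N_\tau=N_{\bar\tau}$. Since $F_s$ is positive, so is $R_s$.

Start from a point of $O$ with $t_k=t^0$, and vary $\psi$ with $\lambda$ fixed. By (\ref{classes}), $\rho_j=\delta_j(t-a_j)/(t-a_0)$ for constants $\delta_j$. These satisfy $\sum_j\delta_j=0$, because $t^0$ is a root at the starting point. As functions of $t$ we therefore have
\begin{equation}\label{along}
z_j\propto\frac{t-a_j}{t-a_0},\qquad g_\tau\propto\frac{t-\tau}{t-a_0},\qquad g_\infty\propto\frac1{t-a_0}.
\end{equation}
The logarithmic derivatives of these functions are linearly independent. By (\ref{coef}), the logarithmic derivative of $F_s$ along the curve is affine in $s$. So $\eta$ and the $N_\tau$ are affine, and replacing $h$ by $h-\eta(s)$ gives (\ref{normal}).

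By (\ref{coef}) again, the factor $c^i/\chi_F(c)$ of the likelihood is proportional along the curve to $z^h/\prod_\tau g_\tau^{N_\tau(s)}$. By (\ref{along}) this is proportional to $L(t)$. Finally $t_k$ has non-zero differential, so it is equivalent to $\psi$.

\smallskip
b) Write $N_\tau(s)=n^0_\tau+\ip{n_\tau}{s}$. Put $\tilde\xi=\xi\prod_\tau|g_\tau(\rho)|^{n_\tau}$ and $R(\xi,y)=\sum_s\xi^sR_s(y)$. The probability of $i=(s,h,v)$ is
$$w_i\;\frac{\tilde\xi^{\,s}y^v}{R(\tilde\xi,y)\prod_{j=0}^mq_j(y)^{h_j}}\cdot\frac{\prod_{j=0}^m\rho_j^{h_j}}{\prod_\tau|g_\tau(\rho)|^{N_\tau(s)}} .$$
The result follows from Lemma \ref{lem:roots}, with $\lambda=(\tilde\xi,y)$.
\end{proof}

\subsection{The case of a complete separation}

\begin{definition}
The family (\ref{nef}) is a \emph{Cauchy chain} if, after a change of coordinates, $T=(T_1,\ldots,T_r)$ with $T_l\in\Z^{m_l}$, and the following holds. The family has free parameters $z_l\in\R_+^{m_l}$, and the conditional law of $T_l$ given $s=(T_1,\ldots,T_{l-1})$ has parameter $z_l$ and generating polynomial
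\begin{equation}\label{block}
\prod_\tau g_\tau(1,z_l)^{N_{l\tau}(s)} .
\end{equation}
Each block $l$ has its own nodes and finitely many poles. The $N_{l\tau}=N_{l\bar\tau}$ are affine functions, with non-negative integer values on the support of $s$. The roots of the chain are the roots of the vectors $(1,z_l)$.
\end{definition}

For $m_l=1$, every polynomial with non-negative coefficients and constant term one is a product of forms $g_\tau$. This is because $(\tau-a_0)/(\tau-a_1)$ ranges over $\C\setminus(-\infty,0]$. So (\ref{block}) restricts the shape of the conditional laws only in blocks of dimension at least two.

\begin{theorem}\label{th:complete}
The family (\ref{nef}) has a complete separation if and only if it is a Cauchy chain. The roots of a Cauchy chain separate the whole parameter space. Every complete separation consists, up to order and equivalence, of the roots of some representation of the family as a Cauchy chain.
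\end{theorem}

For a complete separation, let $\gamma_k(\phi_k)$ be the derivative of $\log\alpha_k$ in (\ref{prod}), and let $U_k\subseteq\R^d$ be the span of its values. By Theorem \ref{th:scalar}, $U_k$ is spanned by the linear parts of the exponents $h_j$ and $N_\tau$ in $L$. It is therefore a rational subspace, and does not change when $O$ is shrunk. The vectors $\gamma_1,\ldots,\gamma_d$ form a basis at each point, so $\dim\sum_{k\in K}U_k\geq|K|$ for $K\subseteq\{1,\ldots,d\}$. We call $K$ \emph{tight} if equality holds.

\begin{lemma}\label{lem:prime}
Suppose that the only tight sets of a complete separation are $\emptyset$ and $\{1,\ldots,d\}$. Then there are nodes $a_0<\cdots<a_d$ and a change of coordinates, with parameter $z$, which turns every irreducible factor of $F$ into a monomial times some $g_\tau(1,z)$. Up to order, the $\phi_k$ are equivalent to the roots of $(1,z)$.
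\end{lemma}

The proof is given in the Appendix.

\begin{proof}[Proof of Theorem \ref{th:complete}]
Applying Lemma \ref{lem:roots} to each block shows that the roots of a Cauchy chain separate it. For the converse we use induction on $d$.

Let $K$ be maximal among the tight proper subsets of $\{1,\ldots,d\}$; it may be empty. Choose integer coordinates $T=(s,T')$, $x=(\xi,x')$, in which $\sum_{k\in K}U_k$ is the space of the coordinates $\log\xi$. By (\ref{prod}), $\xi=\alpha\eta$, where $\alpha$ depends only on $\phi_K$, while $\eta$ and $x'$ depend only on $\phi_{K^c}$. After shrinking $O$, the maps $\phi_K\mapsto\alpha$ and $\phi_{K^c}\mapsto x'$ are diffeomorphisms onto open sets. Also by (\ref{prod}),
$$F(\alpha\eta,x')=F(\alpha\eta_0,x_0')\prod_{k\notin K}f_k(\phi_k).$$
Since $\alpha$ fills an open set, we may compare coefficients of $\alpha^s$:
\begin{equation}\label{tightcut}
\eta^sF_s(x')=\eta_0^sF_s(x_0')\prod_{k\notin K}f_k(\phi_k).
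\end{equation}
This gives (\ref{cut}) on an open set, and so everywhere by analyticity. Thus $s$ is a cut. Its marginal family is generated by $\alpha\mapsto F(\alpha\eta_0,x'_0)$ and is completely separated by $\phi_K$. If $K\neq\emptyset$, the induction hypothesis applies to this family.

Next consider $\Phi=\prod_sF_s$, which has positive coefficients. Its support lies in no hyperplane. For suppose that $\ip{\omega}{T'}$ is constant given each $s$. That constant is the derivative of $\log F_s$ in the direction $\omega$, which is affine in $s$ by (\ref{cut}). As $\I$ lies in no hyperplane, $\omega=0$.

By (\ref{tightcut}), $\phi_{K^c}$ is a complete separation of the family generated by $\Phi$. A set $K'\subseteq K^c$ is tight for it exactly when $K\cup K'$ is tight for $F$. So Lemma \ref{lem:prime} applies, by the maximality of $K$. In its coordinates,
$$F_s=\text{const}_s\cdot z^{\eta'(s)}\prod_\tau g_\tau(1,z)^{N_\tau(s)},$$
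and $\phi_{K^c}$ consists of the roots of $(1,z)$. The logarithms of the $z_j$ and of the $g_\tau(1,z)$ are linearly independent modulo constants. Hence (\ref{cut}) shows that $\eta'$ and the $N_\tau$ are affine. Then $T'-\eta'(s)$ is the last block of the required chain.
\end{proof}

\section{Conjugate and reference priors}\label{sec:priors}

By Theorem \ref{th:complete}, the models in which all the scalar parameters can be updated independently are exactly the Cauchy chains. For these models the conjugate prior of Diaconis and Ylvisaker (1979) also requires only one-dimensional integration. We normalize $x$ and $F$ so that
\begin{equation}\label{norm}
\frac{x^T}{F(x)}=\prod_l\frac{z_l^{T_l}}{\prod_\tau|g_\tau(1,z_l)|^{N_{l\tau}(T)}} .
\end{equation}
In each block the exponents $h_j$ and $N_\tau$ of (\ref{L}) are affine functions of $T$. We write $\Delta(u)=\prod_{k<k'}(u_{k'}-u_k)$.

\begin{prop}
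Consider a Cauchy chain. Let $n>0$, and let $\bar\mu$ be an interior point of the convex hull of $\I$. Then
$$\int_{\R^d}\frac{x^{n\bar\mu}}{F(x)^n}\,d\theta=\prod_{l=1}^r\kappa_l\,\Delta(a^{(l)})\,
\det\left(\int_{a^{(l)}_{k-1}}^{a^{(l)}_k}\frac{t^{k'-1}L_l(t)}{|A_l(t)|}\,dt\right)_{k,k'=1}^{m_l},$$
where $a^{(l)}$ are the nodes of block $l$, and $\kappa_l$ and $L_l$ are given by Lemma \ref{lem:roots} with exponents $nh_j(\bar\mu)$ and $nN_\tau(\bar\mu)$.
\end{prop}

\begin{proof}
The logarithm of (\ref{norm}) is affine in $T$, so the identity holds at $T=\bar\mu$. It also shows that $\theta_l-\log z_l$ depends only on later blocks. Hence $\theta\mapsto\log z$ has Jacobian one, as do the reparametrizations of Consonni and Massam (2007). Within a block,
$$\frac{\partial\log z_j}{\partial t_k}=\frac{a_j-a_0}{(t_k-a_j)(t_k-a_0)} .$$
By Cauchy's formula, the determinant has absolute value $\Delta(a)\Delta(t)/\prod_k|A(t_k)|$. Now apply (\ref{L}), write $\Delta(t)=\det(t_k^{k'-1})$, and integrate row by row. The integrals converge because $h_j(\bar\mu)>0$.
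\end{proof}

For the saturated model this change of variables is the one used by Anderson (1991).

We turn to reference priors, with each root forming a group of its own. Suppose that the information matrix is diagonal, and that its $k$-th entry is $J_k(t_k)$ times a function of the other parameters. With rectangular compact sets, the reference prior is then $\prod_kJ_k(t_k)^{1/2}$ for every ordering (Datta and Ghosh, 1995). A grouped version of this product condition underlies the derivations of Consonni and Massam (2007). The next result says exactly which complete separations satisfy it.

\begin{prop}
In a Cauchy chain the information matrix of the roots is diagonal. For a root $t_k$ of a given block, with $\bar N_\tau=E(N_\tau)$ and $D$ as in (\ref{pf}), its entry is
\begin{equation}\label{info}
I_k=\left|\frac{D'(t_k)}{A(t_k)}\right|\left\{\bar N_\infty+\sum_{\tau\ne\infty}\frac{\bar N_\tau A(\tau)}{D(\tau)(\tau-t_k)}\right\}.
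\end{equation}
The product condition holds if and only if every block is one-dimensional and, within each block, the functions $N_\tau$ are proportional to one another. The reference prior is then proper.
\end{prop}

\begin{proof}
The matrix is diagonal because the likelihood factorizes. By (\ref{block}), $E(h_j)=\sum_\tau\bar N_\tau\pi_j^\tau$, where $\pi^\tau_j$ is the $j$-th term of $g_\tau$ divided by $g_\tau$. From (\ref{pf}),
$$\sum_j\frac{\pi_j^\tau}{u-a_j}-\frac1{u-\tau}=\frac{D(u)}{A(u)}\cdot\frac{A(\tau)}{D(\tau)(\tau-u)},\qquad
\sum_j\frac{\pi^\infty_j}{u-a_j}=\frac{D(u)}{A(u)} .$$
The sum of these expressions with weights $\bar N_\tau$ is $E\{(\log L)'(u)\}$. Minus its derivative at $u=t_k$ is (\ref{info}).

The means $\bar N_\tau$ depend only on earlier blocks. If the block has another root $t_{k'}$, then $I_k$ is a rational function of its roots which vanishes on $t_k=t_{k'}$, so the product condition fails. If the block has a single root $t$, then
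$$I_k=|A(t)|^{-1}\Big\{\bar N_\infty+\sum_{\tau\neq\infty}\bar N_\tau A(\tau)(\tau-t)^{-2}\Big\}.$$
The functions $1$ and $(\tau-t)^{-2}$ are linearly independent. So the product condition holds exactly when the vector $(\bar N_\tau)$ stays on a line through the origin. The mean of the earlier blocks fills an open set, so this says that the $N_\tau$ are proportional. Finally, $J_k^{1/2}$ is at most a constant times $|A|^{-1/2}$, which is integrable.
\end{proof}

\section{Separating parametrizations for contingency tables}\label{sec:tables}

In this section $\I\subseteq\{0,1\}^d$ and $w_i=1$. This covers hierarchical log-linear models under corner constraints, and remains true when structural zeros are imposed. We call an event $E\subseteq\I$ \emph{linear} if its indicator is an affine function of $T$.

\begin{theorem}\label{th:tables}
Suppose that $\I\subseteq\{0,1\}^d$ and $w_i=1$ for all $i$.

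a) Up to equivalence and restriction to open sets, the separable scalar parameters are exactly the roots of the equations
\begin{equation}\label{events}
\sum_{j=0}^m\frac{P(E_j)}{t-a_j}=0,
\end{equation}
where $m\geq1$, $a_0<\cdots<a_m$, and $E_0,\ldots,E_m$ are disjoint non-empty linear events.

b) If there is a complete separation, the MLE of the cell probabilities is a rational function of the counts.

c) Consider a hierarchical model without structural zeros, in which every variable appears and has at least two levels. It has a complete separation if and only if it is decomposable.
\end{theorem}

\begin{proof}
a) We return to the proof of Theorem \ref{th:scalar}. The difference of two distinct points of $\I$ is a primitive lattice vector, and this is preserved by the transformation in Step 1.

Let $e$ be an edge of the convex hull of $\Q$, and let $\omega$ be generic in its normal cone. The initial form $(F_s)_\omega$ is supported on a line parallel to $e$. It is therefore a monomial, or a monomial times $1+x'^{\,u}$ with $u$ primitive, and such a binomial is irreducible. Every active factor has an initial form supported on $e$, which is not a monomial. So $F_s$ has at most one active factor, counted with multiplicity, and its coefficients at the two ends of $e$ are equal.

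Since $e$ was arbitrary, all the vertex coefficients of an active factor are equal. Each class $\Q_j$ contains a vertex, so this determines $\tau$. Thus only one pole occurs. It is real, since $N_\tau=N_{\bar\tau}$, and by (P) it can serve as the point at infinity in Step 3.

Consequently $\sum_{j=0}^mh_j=N_\infty\in\{0,1\}$ with all $h_j\ge0$. The events $E_j=\{h_j=1\}$ are disjoint, non-empty and linear. By (\ref{normal}), $P(E_j)\propto\rho_j$, which gives (\ref{events}). We note for later use that the factor of $t$ in the likelihood is proportional to $|t-a_j|$ on $E_j$, and is constant outside the union of the $E_j$.

Conversely, let $p^0$ be a member of the model whose $k$-th root in (\ref{events}) is $t^0$. For $t\in(a_{k-1},a_k)$, multiply $p^0$ by $(t-a_j)/(t^0-a_j)$ on each $E_j$. By (\ref{events}) the total mass is unchanged. The result belongs to the model, because the $E_j$ are linear, and its $k$-th root is $t$. Taking for $\lambda$ local coordinates of $p^0$ on the hypersurface $\{t_k=t^0\}$ gives a separation.

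\smallskip
b) By Theorem \ref{th:complete} the model is a Cauchy chain. Fix a block $l$ and one of its roots $t$. By part a), there are linear events $E_j$ and a parameter $t'$ equivalent to $t$ with the following property: $L(t)$ is proportional to $t'-a'_j$ on $E_j$, and is constant outside $E=\bigcup_jE_j$.

For each cell, $L$ is a rational function of $t$ up to sign. Its poles on the Riemann sphere are the points $\tau$ with multiplicities $N_{l\tau}(s)$, and its zeros are the nodes with multiplicities $h_j$. The functions $t'-a_j'$ all have the same poles and are pairwise non-proportional. Hence $E$ is determined by $s$, and the polynomial (\ref{block}) equals $1$ outside $E$ and a fixed polynomial on $E$. Moreover, on $E$ the value of $T_l$ determines, and is determined by, the index $j$.

Fix a value of $s$ in $E$, and set the later blocks equal to zero, a value which always has positive conditional probability. The indicators of the $E_j$ are then affine in $T_l$. So the possible values of $T_l$ are affinely independent, and its conditional family is saturated. Doing this for every block gives
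$$p(i)=\prod_l\prod_j\pi_{lj}^{1\{i\in E_{lj}\}},$$
with free probability vectors $\pi_l$. The MLE of $\pi_{lj}$ is $n(E_{lj})/\sum_{j'}n(E_{lj'})$, where $n(\cdot)$ denotes a count.

\smallskip
c) A decomposable model is a product of saturated conditional multinomials, those of the clique residuals given the separators. Lemma \ref{lem:roots} separates each of them.

For the converse we show that a non-decomposable model has no rational MLE. This is known for graphical models (Geiger et al., 2006), and we include a short argument for the hierarchical case. By Lauritzen (1996, Ch.\ 2), one of two cases occurs. Either some set of $k\geq3$ variables is not an interaction although all its proper subsets are, or the interaction graph has a chordless cycle of length at least four.

Fix the other variables at one level, and restrict the chosen variables to two levels. In the second case, also require all the variables of the cycle, except two adjacent ones, to be equal. These restrictions define a face of the convex hull of $\I$. On this face the model is the $2^k$ table without $k$-factor interaction, with $k=3$ in the second case.

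The extended MLE is continuous in the counts (Barndorff-Nielsen, 1978, Ch.\ 9). Adding $\epsilon$ times a generic positive table and letting $\epsilon\to0$ shows that rationality passes to the face. There the fitted counts are $n_i+u$ in the even cells and $n_i-u$ in the odd cells, where
$$\prod_{i\ \rm even}(n_i+u)-\prod_{i\ \rm odd}(n_i-u)=0 .$$
This polynomial is irreducible, being a difference of two square-free monomials in the independent variables $n_i\pm u$. Its degree in $u$ is $2^{k-1}-1\geq3$. So $u$ is not a rational function of the counts, and b) completes the proof.
\end{proof}

\begin{example}
For $m=1$, part a) gives the conditional probabilities $P(E_1\,|\,E_0\cup E_1)$. These need not refer to a marginal table of a clique. In the four-cycle model with variables $X_\gamma=\pm1$, the statistic $X_1X_2+X_2X_3+X_3X_4-X_1X_4$ takes only the values $\pm2$. The probability that it is positive is therefore separable. By part c), however, this model has no complete separation on any open set.
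\end{example}

\section{Discussion}

We have found all separable scalar parameters and all complete separations of NEFs with finite support in $\Z^d$. In both cases a factorization on an open set extends to the whole parameter space. A complete separation is a conditional reduction in the sense of Consonni and Veronese (2001), refined in each block of dimension at least two by elliptic coordinates. Example \ref{ex:nocut} shows that the refinement cannot be dispensed with. For hierarchical models it gives new parametrizations, but no new completely separable models.

The main question left open concerns separations $(\psi,\lambda)$ in which both parameters have dimension at least two. Further examples appear there. In the saturated model, split the centred functions in $L^2(p^0)$ into any two orthogonal subspaces, and let $u$ and $v$ range over neighbourhoods of zero in them. Then $p=p^0(1+u)(1+v)$ is a separation. Step 1 of the proof of Theorem \ref{th:scalar} extends to this setting, but Lemma \ref{lem:key} uses in an essential way that $Z$ is a hypersurface. We have also not treated irrational designs or infinite supports.

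\section{References}

\begin{description}
\setlength{\itemsep}{0pt}
\item ANDERSON, G. W. (1991). A short proof of Selberg's generalized beta formula. \emph{Forum Math.} \textbf{3}, 415--417.
\item APOSTOLOV, V., CALDERBANK, D. M. J. \& GAUDUCHON, P. (2006). Hamiltonian 2-forms in K\"ahler geometry, I. General theory. \emph{J. Differential Geom.} \textbf{73}, 359--412.
\item ASMUSSEN, S. \& EDWARDS, D. (1983). Collapsibility and response variables in contingency tables. \emph{Biometrika} \textbf{70}, 567--578.
\item BARNDORFF-NIELSEN, O. E. (1978). \emph{Information and Exponential Families in Statistical Theory}. Chichester: Wiley.
\item BARNDORFF-NIELSEN, O. E. \& KOUDOU, A. E. (1995). Cuts in natural exponential families. \emph{Theory Probab. Appl.} \textbf{40}.
\item BASU, D. (1977). On the elimination of nuisance parameters. \emph{J. Amer. Statist. Assoc.} \textbf{72}, 355--366.
\item CONSONNI, G. \& MASSAM, H. (2007). Alternative parametrizations and reference priors for decomposable discrete graphical models. arXiv:0707.3873.
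\item CONSONNI, G. \& VERONESE, P. (2001). Conditionally reducible natural exponential families and enriched conjugate priors. \emph{Scand. J. Statist.} \textbf{28}, 377--406.
\item COX, D. R. \& REID, N. (1987). Parameter orthogonality and approximate conditional inference. \emph{J. R. Statist. Soc. B} \textbf{49}, 1--39.
\item DATTA, G. S. \& GHOSH, M. (1995). Some remarks on noninformative priors. \emph{J. Amer. Statist. Assoc.} \textbf{90}, 1357--1363.
\item DIACONIS, P. \& YLVISAKER, D. (1979). Conjugate priors for exponential families. \emph{Ann. Statist.} \textbf{7}, 269--281.
\item DUARTE, E., MARIGLIANO, O. \& STURMFELS, B. (2021). Discrete statistical models with rational maximum likelihood estimator. \emph{Bernoulli} \textbf{27}, 135--154.
\item FRYDENBERG, M. (1990). Marginalization and collapsibility in graphical interaction models. \emph{Ann. Statist.} \textbf{18}, 790--805.
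\item GEIGER, D., MEEK, C. \& STURMFELS, B. (2006). On the toric algebra of graphical models. \emph{Ann. Statist.} \textbf{34}, 1463--1492.
\item KALNINS, E. G. \& MILLER, W. (1986). Separation of variables on $n$-dimensional Riemannian manifolds. I. \emph{J. Math. Phys.} \textbf{27}, 1721--1736.
\item LAURITZEN, S. L. (1996). \emph{Graphical Models}. Oxford: Oxford University Press.
\item ROSENLICHT, M. (1961). Toroidal algebraic groups. \emph{Proc. Amer. Math. Soc.} \textbf{12}, 984--988.
\item SCHREIEDER, S. (2016). Theta divisors with curve summands and the Schottky problem. \emph{Math. Ann.} \textbf{365}, 1017--1039.
\item VARDI, Y. (1982). Nonparametric estimation in the presence of length bias. \emph{Ann. Statist.} \textbf{10}, 616--620.
\end{description}

\appendix
\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:prime}.}
Let $(C_k,Z_k)$ be the curve and hypersurface given by Lemma \ref{lem:alg} for $\psi=\phi_k$. Thus $Z_k$ is the Zariski closure of the set of points $x_0\prod_{l\neq k}\alpha_l(\phi_l)$.

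\smallskip
\emph{Each $Z_k$ has finite stabilizer.} Otherwise its stabilizer contains a one-parameter subgroup, with direction $\omega\in\Z^d\setminus\{0\}$. This direction is tangent to the level set of $\phi_k$, so
$$\omega=\sum_{l\ne k}b_l(\phi)\gamma_l(\phi_l)$$
with continuous coefficients. On a smaller box the set $K=\{l:b_l\ne0\}$ is constant. It is non-empty and does not contain $k$.

For each $l\in K$, the span of $\{\gamma_{l'}:l'\in K\}$ equals the span of $\omega$ and $\{\gamma_{l'}:l'\in K,\ l'\neq l\}$. So this span does not depend on $\phi_l$, for any $l$, and is constant. Hence $K$ is tight, contrary to the hypothesis.

\smallskip
\emph{A multilinear identity.} Apply the proof of Theorem \ref{th:scalar} to $\phi_1$, with $\xi$ absent. It gives an irreducible factor $g=\sum_{i\in\Q}g_ix^i$ of $F$ which is active for $(C_1,Z_1)$, and whose support $\Q$ lies in no hyperplane. The latter property prevents $g$ from being passive for any $(C_k,Z_k)$.

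By Lemma \ref{lem:key} there are therefore points $c_{k*}$ with $V(g)=c_{k*}Z_k$, and non-constant functions $\sigma_k=\sigma_k(\phi_k)$, such that
\begin{equation}\label{A1}
\frac{g_ix^i}{g(x)}=\nu_i\prod_{k=1}^d\{1+\sigma_ku_k(i)\},\qquad u_k(i)=c_{k*}^i\neq0,\quad \nu_i=\frac{g_ix_0^i}{g(x_0)}\neq0 .
\end{equation}
Summing over $i$ gives
\begin{equation}\label{A2}
\sum_{i\in\Q}\nu_i\prod_{k=1}^d\{1+\sigma_ku_k(i)\}=1 .
\end{equation}
Each $\sigma_k$ takes infinitely many values, so (\ref{A2}) holds for all $\sigma\in\C^d$.

\smallskip
\emph{The set $\Q$ has $d+1$ points.} The classes of $\Q$ for $\phi_1$ are the level sets of $u_1$. Suppose that one of them, $E$, has at least two points. For $\sigma_2,\ldots,\sigma_d\in\C\cup\{\infty\}$ put
$$M_i=u_1(i)\prod_{k\ge2}\{1+\sigma_ku_k(i)\},$$
where the $k$-th factor is read as $u_k(i)$ if $\sigma_k=\infty$.

We claim that $M_i\neq0$ for some $i\notin E$. If not, replace each infinite $\sigma_k$ by zero, which does not change the set of $i$ with $M_i=0$. Then choose $\sigma_1$ so that $1+\sigma_1u_1$ vanishes on $E$. Every term of (\ref{A2}) is now zero, which is impossible.

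It follows that $M$ defines a morphism from $(\mathbb P^1)^{d-1}$ to projective space. Its image is Zariski closed and contains no point supported in $E$. Since $V(g)=c_{1*}Z_1$, the image contains the point $((x/x_0)^i)_{i\in\Q}$ for every $x\in V(g)$.

On the other hand, write $g=g_E+g_{E^c}$ according to the exponents. The polynomial $g_E$ has at least two terms, so $V(g_E)$ is a non-empty hypersurface. The polynomial $g_{E^c}$ does not vanish on all of it. Otherwise $g$ would vanish there too and would divide $g_E$, whose Newton polytope has smaller dimension.

Choose $\bar x$ with $g_E(\bar x)=0\ne g_{E^c}(\bar x)$, and points $x_n\to\bar x$ with $g_E(x_n)\ne0$. Put $\epsilon_n=-g_E(x_n)/g_{E^c}(x_n)$, which tends to zero. The indicator of $E$ is affine on $\Q$. So we can move $x_n$ in the torus in such a way that, up to a common factor, the monomials in $E$ are unchanged and the others are multiplied by $\epsilon_n$. The resulting points lie in $V(g)$, and their images in projective space converge to a point supported in $E$. This is a contradiction.

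Hence every class is a single point. All functions on $\Q$ are then affine, so $|\Q|=d+1$ and $m=d$. In Theorem \ref{th:scalar} the parameter $y$ is therefore absent, there are no passive factors, and the $q_j$ are constants. After rescaling $z$, every irreducible factor of $F$ is a monomial times some $g_\tau(1,z)$.

\smallskip
\emph{Every $\phi_k$ is a root.} Consider the non-degenerate bilinear form $(u,u')\mapsto\sum_i\nu_iu(i)u'(i)$ on $\C^\Q$. Differentiating the logarithm of (\ref{A1}) at the base point shows that $\ip{\gamma_k}{i}$ is a combination of $1$ and $u_k(i)$. So $1,u_1,\ldots,u_d$ is a basis of $\C^\Q$.

By (\ref{A2}), $\sum_i\nu_i\prod_{k\in K}u_k(i)=0$ for every non-empty $K$. The basis is therefore orthogonal, and for $k\neq1$ the product $u_1u_k$ is orthogonal to $1$ and to every $u_l$ with $l\ne1,k$. Hence $u_1u_k=bu_1+b'u_k$ for some constants $b,b'$. Neither constant is zero, since $u_1$ and $u_k$ are non-constant. Dividing by $u_1u_k$ shows that $1/u_k$ is a non-constant affine function of $1/u_1$.

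Differentiate (\ref{A2}) with respect to $\sigma_k$ and use (\ref{A1}). This shows that each level set of $\phi_k$ lies in the hypersurface
\begin{equation}\label{A3}
\sum_{i\in\Q}\frac{g_ix^i}{1/u_k(i)+\sigma_k}=0 .
\end{equation}
By the affine relation just found, the family of hypersurfaces (\ref{A3}), as $\sigma_k$ varies, is the same for every $k$.

For $k=1$ this family shares infinitely many members with the family $\sum_jz_j/(t-a_j)=0$, $z_0=1$, namely those containing the level sets of $\phi_1$. In both families the reciprocals of the coefficients trace a projective line, so the two families coincide. Thus some root of $(1,z)$ is constant on each level set of $\phi_k$, and by continuity it is always the same root. The roots have non-zero differentials and the $\phi_k$ are functionally independent. So the $\phi_k$ are equivalent to the $d$ distinct roots. \hfill$\Box$

\end{document}
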